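\documentclass[aps,pra,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\ML}{\tilde{\bm\theta}^{\mathrm{ML}}}
\newcommand{\bD}{\bm\Delta}
\newcommand{\bZ}{\bm Z}
\newcommand{\bS}{\bm S}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\fF}{\mathfrak F}
\newcommand{\tp}{\mathrm T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of the Fisher Information Bounds on Sample Complexity\\ in Quantum Learning Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we give a short proof of the theorem of Kwon, Lie, and Jiang that the inverse Fisher information matrix bounds the small-error sample complexity of maximum-likelihood learning from above and below. We maximize the likelihood over the ball of acceptable errors itself. One first-order inequality then shows that the estimator and its linearization succeed or fail together, unless the linearization falls in a thin shell around the boundary of that ball. Markov's inequality and the scalar central limit theorem complete the proof of both bounds, for the $\ell_\infty$- and the $\ell_2$-distance. The argument needs no fixed-point theorem, no concavity, and no rate of normal approximation. It uses the original hypotheses, improves the constants, and extends the lower bounds to every failure probability below one. The same inequality also yields explicit bounds at finite error.
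\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An experiment that calibrates a quantum device must decide how many times to run. Quantum learning theory makes this question precise through the $(\epsilon,\delta)$-criterion: whatever the true parameters are, their estimate should be within \emph{additive error} $\epsilon$ except with probability $\delta$. The resulting \emph{sample complexity} has been studied for individual tasks, such as learning Pauli expectation values \cite{HKP} and Pauli channels \cite{CZSJ}, and has been related to Fisher information for high-precision shadow tomography \cite{CGZ}.

Kwon, Lie, and Jiang \cite{KLJ} gave a task-independent answer for the maximum-likelihood estimator (MLE). Consider a regular protocol with $d$ parameters and Fisher information matrix (FIM) $\bF_\bth$. Their main theorem states that, as $\epsilon\to0$, the number $M_\infty$ of repetitions needed for $\ell_\infty$-error $\epsilon$ obeys
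\begin{align}
W_0\!\left(\frac{1}{8\pi\delta^2}\right)\frac{\fF_\infty}{\epsilon^2}
\lesssim M_\infty\lesssim
W_0\!\left(\frac{8d^2}{\pi\delta^2}\right)\frac{\fF_\infty}{\epsilon^2},
\qquad
\fF_\infty:=\sup_{\bth\in\Theta}\max_{a}[\bF_\bth^{-1}]_{aa}.
\label{eq:KLJ}
\end{align}
Here $W_0$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$, the symbol $\lesssim$ allows a factor $1+o(1)$, and the lower bound assumes $\delta<1/\sqrt{8\pi e}$.

The original proof locates the MLE by Brouwer's fixed-point theorem for the upper bound, and argues separately for the lower bound. Each half carries a Berry--Esseen error term into an implicit inequality for the number of repetitions. Concavity of $W_0$ reduces that inequality to a quadratic one, whose root is finally expanded in $\epsilon$. The lower bound also requires a study of the two branches of an auxiliary function. This prompts a question: \emph{Can both sides of Eq.~\eqref{eq:KLJ} be read off from one elementary inequality?}

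In this work, we show that they can. Let $\bZ$ be the linearized estimation error, which is an average of independent vectors. Within the ball of acceptable errors, the likelihood increases in the direction of $\bZ$ at every point that is not already very close to $\bZ$. Applied to the MLE, this fact gives the lower bound. Applied to the maximizer of the likelihood on the ball, it gives the upper bound. We then evaluate the failure probability at about $t^2\fF_\infty/\epsilon^2$ repetitions with $t$ fixed, where all error terms vanish, so no implicit inequality arises. The constants come out as Gaussian quantiles and are strictly better than those in Eq.~\eqref{eq:KLJ}.

The ingredients have classical origins. Expanding the score goes back to Cram\'er \cite{Cramer}, and obtaining a stationary point by maximizing over a small ball is a textbook consistency argument \cite{LC}. Hjort and Pollard \cite{HP} avoid a separate consistency proof for convex criteria by comparing directly with the optimizer of a quadratic approximation, and we borrow this idea. Spokoiny \cite{Spokoiny} localizes perturbed minimizers by the sign of a radial derivative, also under convexity. Our inequality is a form of the usual stability estimate for variational inequalities \cite{KS}. The closest deterministic statement that we know is Theorem~2.1 of Kuchibhotla \cite{Kuchibhotla}, a two-sided comparison proved with Banach's fixed-point theorem. Asymptotic normality of the MLE, uniformly on compact parameter sets, is also classical \cite{Sweeting}. We invoke none of these results. From Ref.~\cite{KLJ} we keep the Taylor estimate, the reduction to scalar projections, and the use of the Mills ratio. Our contribution is the shorter route through these ingredients.

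Section~\ref{sec:prelim} fixes the setting, and Secs.~\ref{sec:main1} and \ref{sec:main2} state the bounds for the $\ell_\infty$- and $\ell_2$-distance. Appendices~\ref{app:notation} and \ref{app:tools} list the regularity conditions and two standard facts. Appendix~\ref{app:proof} contains the whole proof. Appendix~\ref{app:finite}, which the main theorems do not use, treats finite $\epsilon$.

\section{Preliminaries of maximum-likelihood learning}\label{sec:prelim}

\subsection{Quantum parameter estimation}

We fix a protocol that uses an unknown channel $N_{\mathcal E}$ times, prepares a state $\hat\rho_\bth$, and measures a POVM $\{\hat\Pi_x\}_x$. The unknown $\bth$ ranges over a set $\Theta$, and the model is defined on an open set $\widetilde\Theta$ with $\Theta\subseteq\widetilde\Theta\subseteq\mathbb R^d$. The outcome $x$ has probability $p_\bth(x)=\mathrm{Tr}[\hat\Pi_x\hat\rho_\bth]$. For continuous outcomes, $p_\bth$ is a density with respect to a fixed $\sigma$-finite measure.

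Write $\ell_\bth(x):=\log p_\bth(x)$. After $M$ independent repetitions, the MLE $\ML$ is the maximizer of the log-likelihood $\sum_{i=1}^M\ell_\bth(x_i)$. As in Ref.~\cite{KLJ}, the model satisfies the usual identities
\begin{align}
\E[\nabla\ell_\bth]=\bm 0,\qquad
\bF_\bth:=\E[\nabla\ell_\bth\,\nabla\ell_\bth^\tp]=-\E[\nabla^2\ell_\bth].
\label{eq:FIM}
\end{align}
Probabilities and expectations always refer to the true value $\bth$.

\subsection{Sample complexity with $\ell_k$-distance}

For $k\in\{2,\infty\}$, the worst-case failure probability is
\begin{align}
P_k(M,\epsilon):=\sup_{\bth\in\Theta}\Pr\big[\|\ML-\bth\|_k>\epsilon\big].
\end{align}
Following the appendices of Ref.~\cite{KLJ}, we let $M_k=M_k(\epsilon,\delta)$ be the least positive integer such that $P_k(M,\epsilon)\le\delta$ for all $M\ge M_k$. The sample complexity is $N_{\mathrm{samp}}=N_{\mathcal E}M_k$, so it suffices to bound $M_k$.

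For a standard normal variable $G$, put $Q(t):=\Pr[|G|>t]$. For $0<\alpha\le1$, let $z_\alpha\ge0$ be the solution of $Q(z_\alpha)=\alpha$.

\section{Main result 1: Bounds for $\ell_\infty$-distance learning}\label{sec:main1}

We make two assumptions on the log-likelihood.
\begin{enumerate}
\item[(A1)] \textbf{Stationary points:} A point of $\widetilde\Theta$ is stationary for the log-likelihood if and only if it is the MLE.
\item[(A2)] \textbf{Smoothness:} The map $\bth\mapsto\ell_\bth(x)$ is of class $C^3$ on $\widetilde\Theta$.
\end{enumerate}
These follow from the assumptions of the same name in Ref.~\cite{KLJ}, in the form in which they are used there.\footnote{Reference~\cite{KLJ} words them in terms of $\Theta$, but applies them throughout the neighborhoods in (R1) when it expands the score and identifies a fixed point with the MLE. Uniqueness within $\Theta$ alone would not suffice. Take a unit-variance Gaussian with mean $\theta$ for $\theta<1$ and mean $\theta-10$ for $\theta>9$, and let $\Theta=(-\infty,0]\cup(10,\infty)$. At $\theta=0$, the maximizer over $\Theta$ exceeds $10$ with probability $1/2$ for every $M$.}
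All results below assume (A1), (A2), and the regularity conditions (R1)--(R5) of Ref.~\cite{KLJ}, which are restated in Appendix~\ref{app:notation}. The model, $d$, and $\delta$ are fixed as $\epsilon\to0$.

\subsection{Upper bound}

\begin{theorem}[Small-error upper bound]\label{thm:1}
For $0<\delta\le1$,
\begin{align}
\limsup_{\epsilon\to0}\epsilon^2M_\infty\le z_{\delta/d}^2\,\fF_\infty .
\end{align}
Moreover, $z_{\delta/d}^2<W_0(8\pi^{-1}\delta^{-2}d^2)$.
\end{theorem}

This contains Theorem~1 of Ref.~\cite{KLJ}, the right side of Eq.~\eqref{eq:KLJ}. The proof is in Appendix~\ref{app:upper}.

\subsection{Lower bound}

\begin{theorem}[Small-error lower bound]\label{thm:2}
For $0<\delta<1$,
\begin{align}
\liminf_{\epsilon\to0}\epsilon^2M_\infty\ge z_{\delta}^2\,\fF_\infty .
\end{align}
Moreover, $z_\delta^2>W_0(\delta^{-2}/8\pi)$ when $\delta<1/\sqrt{8\pi e}$.
\end{theorem}

This contains Theorem~2 of Ref.~\cite{KLJ}, the left side of Eq.~\eqref{eq:KLJ}. The proof is in Appendix~\ref{app:lower}.

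\begin{remark}
For $d=1$ the two bounds coincide, and $\epsilon^2M_\infty\to z_\delta^2\fF_\infty$. At $\delta=0.05$ the constant $z_\delta^2$ is about $3.84$, while the constants in Eq.~\eqref{eq:KLJ} are about $2.05$ and $5.27$.
\end{remark}

\section{Main result 2: Bounds for $\ell_2$-distance learning}\label{sec:main2}

The same proof covers the Euclidean distance. Let $\fF_2:=\sup_{\bth\in\Theta}\|\bF_\bth^{-1}\|_\op$ be the supremum of the largest eigenvalue of the inverse FIM.

\begin{theorem}[Small-error upper bound for $\ell_2$ learning]\label{thm:3}
For $0<\delta\le1$,
\begin{align}
\limsup_{\epsilon\to0}\epsilon^2M_2\le d\,z_{\delta/d}^2\,\fF_\infty .
\end{align}
\end{theorem}

\begin{theorem}[Small-error lower bound for $\ell_2$ learning]\label{thm:4}
For $0<\delta<1$,
\begin{align}
\liminf_{\epsilon\to0}\epsilon^2M_2\ge z_\delta^2\,\fF_2 .
\end{align}
\end{theorem}

By the comparisons with $W_0$ stated above, these contain Theorems~3 and 4 of Ref.~\cite{KLJ}. They are proved together with Theorems~\ref{thm:1} and \ref{thm:2}.

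\section{Discussion}\label{sec:discussion}

We have derived the four small-error bounds of Ref.~\cite{KLJ} from one inequality, Eq.~\eqref{eq:key}. Two observations account for the saving. First, the score is a gradient, so a zero of it can be found by maximizing a continuous function on a compact set. The optimality condition at that maximizer has the same sign as the likelihood equation, which lets one inequality serve both directions. Second, the limit $\epsilon\to0$ can be taken in the failure probability before solving for $M$. This removes the Berry--Esseen theorem, the division of $\delta$ among several exceptional events, the branch analysis, the concavity of $W_0$, and the quadratic inequalities.

The appendices of Ref.~\cite{KLJ} also contain explicit formulas at finite $\epsilon$. Appendix~\ref{app:finite} recovers the upper bounds with the same constants and range. It recovers the lower bounds whenever their leading term is the largest one, which includes all sufficiently small $\epsilon$. Some restriction is necessary, since we show there that the unrestricted finite-$\epsilon$ lower bounds are false. This defect does not affect Eq.~\eqref{eq:KLJ}.

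\appendix

\section{Notation and regularity conditions}\label{app:notation}

The norm $\|\cdot\|_\op$ of a matrix or third-order tensor is the largest absolute value of its multilinear form on Euclidean unit vectors. Put $\sigma_{\bth,\bv}^2:=\bv^\tp\bF_\bth^{-1}\bv$. In the following conditions, ``bounded'' means bounded uniformly over $\bth\in\Theta$.
\begin{enumerate}
\item[(R1)] There is $r_0>0$ such that $\bth+\bu\in\widetilde\Theta$ whenever $\bth\in\Theta$ and $\|\bu\|_2\le r_0$.
\item[(R2)] $\bF_\bth$ is invertible, and $K:=\|\bF_\bth^{-1}\|_\op$ is bounded.
\item[(R3)] $V_H:=\E\,\mathrm{Tr}[(\nabla^2\ell_\bth+\bF_\bth)^2]$ is bounded.
\item[(R4)] $R(x):=\sup_{\|\bu\|_2\le r_0}\|\nabla^3\ell_{\bth+\bu}(x)\|_\op$ has bounded second moment.
\item[(R5)] $\E|\bv^\tp\bF_\bth^{-1}\nabla\ell_\bth|^3/\sigma_{\bth,\bv}^3$ is bounded, also uniformly over unit vectors $\bv$.
\end{enumerate}
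Let $\mu_R$ and $V_R$ be the mean and variance of $R(x)$. For a given true value $\bth$, we write $\bF:=\bF_\bth$ and
\begin{align}
\bS(\bu):=\frac1M\sum_{i=1}^M\nabla\ell_{\bth+\bu}(x_i),\qquad
\bH:=\frac1M\sum_{i=1}^M\nabla^2\ell_\bth(x_i),\qquad
\bar R:=\frac1M\sum_{i=1}^MR(x_i).
\end{align}
The estimation error and its linearization are
\begin{align}
\bD:=\ML-\bth,\qquad \bZ:=\bF^{-1}\bS(\bm0).
\end{align}
Finally, let $\mathcal V_\infty$ be the set of standard basis vectors and $\mathcal V_2$ the Euclidean unit sphere. For $k\in\{2,\infty\}$,
\begin{align}
\|\bu\|_k=\max_{\bv\in\mathcal V_k}|\bv^\tp\bu|,\qquad
\fF_k=\sup_{\bth\in\Theta}\max_{\bv\in\mathcal V_k}\sigma_{\bth,\bv}^2\in(0,\infty).
\label{eq:dual}
\end{align}

\section{Proof tools}\label{app:tools}

\subsection{Central limit theorem}

We use Lyapunov's theorem in the following form. For each $M$, let $Y_1,\dots,Y_M$ be i.i.d.\ with mean $0$ and variance $1$. Their law may depend on $M$, but $\E|Y_1|^3$ is bounded in $M$. Then the distribution function of $M^{-1/2}\sum_iY_i$ converges to the standard normal one \cite[Theorem~27.3]{Billingsley}. The convergence is uniform on $\mathbb R$, because the limit is continuous.

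By Eq.~\eqref{eq:FIM} and (R5), the theorem applies to $Y_i=\bv^\tp\bF^{-1}\nabla\ell_\bth(x_i)/\sigma_{\bth,\bv}$ along any sequence of pairs $(\bth,\bv)$. Choosing the $M$th pair to attain the following supremum to within $1/M$, we get
\begin{align}
\beta_M:=\sup_{\bth\in\Theta,\ \|\bv\|_2=1,\ s>0}
\Big|\Pr\big[|\bv^\tp\bZ|>s\big]-Q\big(s\sqrt M/\sigma_{\bth,\bv}\big)\Big|
\longrightarrow0\qquad(M\to\infty).
\label{eq:clt}
\end{align}
Since $Q$ is continuous, the same error bound holds for the event $|\bv^\tp\bZ|\ge s$.

\subsection{Mills ratio inequality}\label{app:mills}

This tool serves only to compare our constants with those of Eq.~\eqref{eq:KLJ}. Let $g(t):=e^{-t^2/2}/(t\sqrt{2\pi})$, a decreasing function of $t>0$. The Mills ratio inequality \cite{Gordon} reads
\begin{align}
\frac{2t^2}{1+t^2}\,g(t)\le Q(t)\le2g(t),
\end{align}
so that $Q(t)\ge g(t)$ for $t\ge1$. Define $t_\pm>0$ by $g(t_+)=\delta/(4d)$ and $g(t_-)=2\delta$. Since $t^2e^{t^2}=1/(2\pi g(t)^2)$,
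\begin{align}
t_+^2=W_0(8\pi^{-1}\delta^{-2}d^2),\qquad t_-^2=W_0(\delta^{-2}/8\pi).
\end{align}
Now $Q(t_+)\le\delta/(2d)$ gives $z_{\delta/d}<t_+$. If $\delta<1/\sqrt{8\pi e}=g(1)/2$, then $t_->1$, and $Q(t_-)\ge2\delta$ gives $z_\delta>t_-$. These are the second assertions of Theorems~\ref{thm:1} and \ref{thm:2}.

\section{Proof of the upper and lower bounds}\label{app:proof}

\subsection{Comparison of the MLE with its linearization}

Fix $\bth\in\Theta$ and $k\in\{2,\infty\}$. Take $\epsilon$ so small that $r:=\sqrt d\,\epsilon\le r_0$, and define the random margin
\begin{align}
\xi:=K\big(r\|\bH+\bF\|_\op+\tfrac12r^2\bar R\big).
\end{align}

\begin{lemma}\label{lem:shell}
For every record of outcomes,
\begin{align}
\|\bZ\|_k<\epsilon-\xi
\quad\Longrightarrow\quad
\|\bD\|_k\le\epsilon
\quad\Longrightarrow\quad
\|\bZ\|_k\le\epsilon+\xi .
\end{align}
\end{lemma}

\begin{proof}
Let $B:=\{\bu:\|\bu\|_k\le\epsilon\}$. Each $\bu\in B$ has $\|\bu\|_2\le r$, so Taylor's theorem gives $\|\bS(\bu)-\bS(\bm0)-\bH\bu\|_2\le r^2\bar R/2$. Since $\bS(\bm0)=\bF\bZ$, it follows that $K\|\bS(\bu)+\bF(\bu-\bZ)\|_2\le\xi$. Taking the inner product with $\bu-\bZ$ and using $K\bF\succeq\mathbf I$, we obtain
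\begin{align}
K\,(\bu-\bZ)^\tp\bS(\bu)\le\|\bu-\bZ\|_2\,\big(\xi-\|\bu-\bZ\|_2\big)
\qquad(\bu\in B).
\label{eq:key}
\end{align}
Hence every $\bu\in B$ with $(\bu-\bZ)^\tp\bS(\bu)\ge0$ satisfies $\|\bu-\bZ\|_k\le\|\bu-\bZ\|_2\le\xi$.

Suppose that $\|\bZ\|_k<\epsilon-\xi$, and let $\bu$ maximize $\sum_i\ell_{\bth+\bu}(x_i)$ over the compact set $B$. The segment from $\bu$ to $\bZ$ lies in $B$, so the directional derivative $(\bZ-\bu)^\tp\bS(\bu)$ is at most zero. Therefore $\|\bu\|_k\le\|\bZ\|_k+\xi<\epsilon$. The maximizer is thus interior and hence stationary, and (A1) gives $\bD=\bu\in B$.

Suppose that $\|\bD\|_k\le\epsilon$. Then $\bS(\bD)=\bm0$ by (A1), and the choice $\bu=\bD$ gives $\|\bZ\|_k\le\epsilon+\xi$.
\end{proof}

\subsection{Application of Markov's inequality}

The matrix $\bH+\bF$ is an average of $M$ independent centered symmetric matrices, so
\begin{align}
\E\|\bH+\bF\|_\op^2\le\E\,\mathrm{Tr}[(\bH+\bF)^2]=V_H/M.
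\label{eq:hess}
\end{align}
Also $\E\bar R=\mu_R$. By (R2)--(R4), there is therefore a constant $c>0$, independent of $\bth$, $M$, and $\epsilon$, with $\E\xi\le c\,\epsilon\,(M^{-1/2}+\epsilon)$. Markov's inequality gives
\begin{align}
\Pr[\xi>\kappa\epsilon]\le\kappa,\qquad \kappa:=\sqrt{c\,(M^{-1/2}+\epsilon)}.
\label{eq:markov}
\end{align}

\subsection{Proof of Theorems~\ref{thm:1} and \ref{thm:3}}\label{app:upper}

If $\|\bD\|_\infty>\epsilon$ and $\xi\le\kappa\epsilon$, then Lemma~\ref{lem:shell} gives $|Z_a|\ge(1-\kappa)\epsilon$ for some coordinate $a$. For $\kappa<1$, the union bound and Eqs.~\eqref{eq:clt} and \eqref{eq:markov} yield
\begin{align}
P_\infty(M,\epsilon)\le d\,Q\big((1-\kappa)\,\epsilon\sqrt{M/\fF_\infty}\big)+d\beta_M+\kappa .
\end{align}
Fix $t>z_{\delta/d}$. As $\epsilon\to0$, both $\kappa$ and $\beta_M$ tend to zero uniformly over $M\ge t^2\fF_\infty/\epsilon^2$. For all these $M$, the right side is at most $d\,Q(t)+o(1)$, which is eventually below $\delta$. Thus $M_\infty\le\lceil t^2\fF_\infty/\epsilon^2\rceil$ for small $\epsilon$. Letting $t\downarrow z_{\delta/d}$ proves Theorem~\ref{thm:1}.

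Since $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_\infty$, we have $M_2(\epsilon,\delta)\le M_\infty(\epsilon/\sqrt d,\delta)$, and Theorem~\ref{thm:3} follows. \qed

\subsection{Proof of Theorems~\ref{thm:2} and \ref{thm:4}}\label{app:lower}

Let $\bv\in\mathcal V_k$. If $|\bv^\tp\bZ|>(1+\kappa)\epsilon$ and $\xi\le\kappa\epsilon$, then Lemma~\ref{lem:shell} gives $\|\bD\|_k>\epsilon$. We apply Eqs.~\eqref{eq:clt} and \eqref{eq:markov} and take the supremum over $\bth$ and $\bv$. By Eq.~\eqref{eq:dual}, this yields
\begin{align}
P_k(M,\epsilon)\ge Q\big((1+\kappa)\,\epsilon\sqrt{M/\fF_k}\big)-\beta_M-\kappa .
\label{eq:lower}
\end{align}
Fix $0<t<z_\delta$ and take $M=\lfloor t^2\fF_k/\epsilon^2\rfloor$. As $\epsilon\to0$, the right side tends to $Q(t)>\delta$. Thus $M_k>t^2\fF_k/\epsilon^2$ for small $\epsilon$. Letting $t\uparrow z_\delta$ proves both theorems. \qed

\begin{remark}
One could instead count the first $M$ at which $P_k(M,\epsilon)\le\delta$; call it $M_k'\le M_k$. The lower bounds also hold for $M_k'$ if $\Theta$ has nonempty interior, as it does in Ref.~\cite{KLJ}. By Eq.~\eqref{eq:lower}, it suffices to show that $M_k'\to\infty$ as $\epsilon\to0$. Otherwise $M_k'$, being monotone in $\epsilon$, is eventually a constant $M$, and for that $M$ we have $\Pr[\ML=\bth]\ge1-\delta$ at every $\bth\in\Theta$. This produces uncountably many disjoint sets of positive measure in a $\sigma$-finite space, which is impossible.
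\end{remark}

\section{Explicit bounds at finite $\epsilon$}\label{app:finite}

Lemma~\ref{lem:shell} also gives the finite-$\epsilon$ formulas in Appendices~C--F of Ref.~\cite{KLJ}. Put
\begin{align}
m:=\tfrac12Kr^2\mu_R,\qquad \tau_\pm:=\epsilon\pm m,\qquad
b:=K\big(r\sqrt{V_H}+\tfrac12r^2\sqrt{V_R}\big).
\end{align}
Equation~\eqref{eq:hess} and the triangle inequality in $L^2$ give $\E(\xi-m)^2\le b^2/M$. In place of Eq.~\eqref{eq:markov}, we may therefore use
\begin{align}
\Pr\big[\xi>m+b/\sqrt{\alpha M}\big]\le\alpha\qquad(\alpha>0).
\label{eq:cheb}
\end{align}
The formulas contain the universal constant $C$ of the Berry--Esseen theorem \cite[Sec.~XVI.5]{Feller}. That theorem bounds the uniform error in the central limit theorem of Appendix~\ref{app:tools} by $C\,\E|Y_1|^3/\sqrt M$. For given $\bth$ and $\bv$, the error in Eq.~\eqref{eq:clt} is thus at most $\eta_{\bth,\bv}/\sqrt M$, where $\eta_{\bth,\bv}:=2C\,\E|Y_1|^3$.

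\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Let $0<\delta\le1$ and $r\le r_0$, and suppose that $\tau_->0$ throughout $\Theta$. For each $\bth$, choose $\eta\ge d^{-1}\sum_{\bv\in\mathcal V_\infty}\eta_{\bth,\bv}$, put $D:=2b/\sqrt\delta$, and let $y_\bth$ be the larger root of
\begin{align}
(y-2d\eta/\delta)(\tau_-y-D)=t_+\sqrt{\fF_\infty}\,y .
\end{align}
Then $P_\infty(M,\epsilon)\le\delta$ for all $M\ge\sup_\bth y_\bth^2$.
\end{proposition}

\begin{proof}
The left side vanishes at $y=2d\eta/\delta$, so $y_\bth>2d\eta/\delta$. For $y=\sqrt M\ge y_\bth$, put $s:=1-2d\eta/(\delta y)\in(0,1)$ and $t:=(\tau_-y-D)/\sqrt{\fF_\infty}$. Then $t\ge t_+/s$, whence $Q(t)\le2g(t_+/s)\le2s\,g(t_+)=s\delta/(2d)$. By Lemma~\ref{lem:shell}, the union bound, and Eq.~\eqref{eq:cheb} with $\alpha=\delta/4$, the failure probability at $\bth$ is at most
\[
d\,Q(t)+d\eta/y+\delta/4\le s\delta/2+(1-s)\delta/2+\delta/4<\delta. \qedhere
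\]
\end{proof}

The value of $\eta$ and the range $\epsilon<\epsilon_0$ in Appendix~C of Ref.~\cite{KLJ} satisfy these hypotheses, and $y_\bth^2$ is the third entry of the maximum stated there. That upper bound follows. Replacing $\epsilon$ by $\epsilon/\sqrt d$ gives the $\ell_2$ bound of their Appendix~E.

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let $0<\delta<1/\sqrt{8\pi e}$, $r\le r_0$, $\bth\in\Theta$, $\bv\in\mathcal V_k$, and $\eta\ge\eta_{\bth,\bv}$. Put $D:=b\sqrt{2/\delta}$. Suppose that $y>0$ satisfies
\begin{align}
\Big(y+\frac{\eta}{2\delta}\Big)(\tau_+y+D)=t_-\,\sigma_{\bth,\bv}\,y,
\qquad
t:=\frac{\tau_+y+D}{\sigma_{\bth,\bv}}\ge1 .
\label{eq:root}
\end{align}
Then $M_k>y^2$.
\end{proposition}

\begin{proof}
We may assume $y\ge1$, so that $M:=\lfloor y^2\rfloor$ satisfies $y/2\le\sqrt M\le y$. With $s:=1+\eta/(2\delta y)$, we have $st=t_-$. Since $t^2g(t)$ decreases on $[1,\infty)$,
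\[
Q(t)\ge g(t)\ge s^2g(t_-)\ge2\delta+2\eta/y .
\]
By Lemma~\ref{lem:shell} and Eq.~\eqref{eq:cheb} with $\alpha=\delta/2$, we conclude that $P_k(M,\epsilon)\ge Q(t)-\eta/\sqrt M-\delta/2>\delta$.
\end{proof}

The lower bounds in Appendices~D and F of Ref.~\cite{KLJ} have the form
\begin{align}
M_k\ge\max\left\{y^2,\ \Big(\frac{\max\{\sigma_{\bth,\bv}-D,0\}}{\tau_+}\Big)^2,\ \Big(\frac{\eta}{g(1)-2\delta}\Big)^2\right\},
\label{eq:printed}
\end{align}
where $y$ is the larger root of the equation in \eqref{eq:root} if it has two distinct nonnegative roots, and $y=0$ otherwise. If the first entry is the largest, then $y>0$ and $t\ge1$, so Proposition~\ref{prop:lower} proves Eq.~\eqref{eq:printed} for $r\le r_0$. For fixed $\delta$, $\bth$, and $\bv$, this covers all sufficiently small $\epsilon$, because $\epsilon y\to t_-\sigma_{\bth,\bv}$ and $t_->1$.

Equation~\eqref{eq:printed} cannot hold without a restriction. Fix a small $\epsilon$ and let $\delta\uparrow g(1)/2$. The third entry diverges, whereas $M_k$ is finite by Theorems~\ref{thm:1} and \ref{thm:3} and does not increase with $\delta$.

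\end{document}
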